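# Nearly Matching Finite-Length Achievability and Converse Bounds for Deletion and Insertion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest size of a length-$N$ code with average error probability $\varepsilon$ over the binary i.i.d. deletion channel and two insertion channels. The layer-oriented converse bound of Morozov and Duman is a relaxation of the minimax converse, which is a linear program of size exponential in $N$. For every fixed deletion or insertion probability $\delta\in(0,1)$ and every fixed $\varepsilon\in(0,1)$, we show that the minimax converse is achievable, at the same $\varepsilon$, up to a factor $O(\sqrt{N\ln N})$. For fixed $\varepsilon$ and $\ln^3N\le N\delta\le\sqrt N/\ln^2N$, we obtain converse and achievability bounds in closed form. They differ by at most $0.833+o(1)$ bits per codeword as $N\to\infty$. In this range the layer-oriented bound is too large by at least $N\delta(\ln\ln N-O(1))$ nats, even without side information.

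## I. Introduction

DNA storage systems write data on strands of limited length, and symbols are lost or inserted when the strands are synthesized and read. Capacity alone does not say how much such a strand can hold. The relevant quantity is $\mathbf M(W,\varepsilon)$, the largest size of a code for the channel $W$ with average error probability at most $\varepsilon$. Lower bounds on it are achievability bounds, and upper bounds are converse bounds.

For memoryless channels, Polyanskiy, Poor and Verdú [2] gave close bounds of both kinds. Moulin [6] determined $\ln\mathbf M$ within a few nats under regularity conditions. The minimax converse of [2] applies to any channel and is a linear program [3], [4]. Barman and Fawzi [5] rounded its solution to a code, at the price of a larger error probability.

For synchronization errors, most results concern capacity. Kalai, Mitzenmacher and Sudan [7] found the leading loss for small deletion probability, and Kanoria and Montanari [8] found further terms. Numerical bounds appear in [9], [10], and the computer-assisted work of Papailiopoulos [11] locates the deletion capacity within $0.01$ bit. An uncertainty of this kind still corresponds to an exponential factor in code size.

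The closest work is that of Morozov and Duman [1]. They split the output alphabet into *layers* of equal length and derive the layer-oriented converse bound (LO-CVB). It requires maximal embedding numbers, which they compute for short blocks and extend to long blocks by side information. They note that a large gap to achievability remains. For example, at $\delta=\varepsilon=0.2$ their rate bound with blocks of 23 bits tends to $0.734$ [1, Table III], whereas the capacity is below $0.368$ [11].

We prove two results for all three channels of [1], with $\varepsilon\in(0,1)$ fixed.

1. For every fixed $\delta\in(0,1)$, the minimax converse, which is never weaker than the LO-CVB, exceeds $\ln\mathbf M$ by at most $\frac12\ln N+\frac12\ln\ln N+O(1)$ (Theorem 1). The converse is known, and the contribution is the matching achievability bound.
2. For $\ln^3N\le N\delta\le\sqrt N/\ln^2N$, a new closed-form converse and a matching achievability bound confine $\ln\mathbf M$ to an interval of length $\gamma+o(1)$, where $\gamma$ is Euler's constant (Theorem 2). This is less than one bit. No maximal embedding number is needed.

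The first bound takes exponential time to evaluate. The second is asymptotic, and its range is nonempty only for very large $N$. We do not claim new numerical values at the lengths tabulated in [1].

Theorem 1 combines rounding as in [5], the blowing-up idea of Ahlswede and Dueck [12], and an isoperimetric inequality of Talagrand [13]. Theorem 2 builds on an observation of Kanoria and Montanari [8]: once nearby deletions are set aside, the embedding number is a product of run lengths. The use of Edgeworth expansions and local limit estimates to reach the constant term follows the approach of [6].

Section II fixes notation and recalls the known bounds. Section III proves Theorem 1. Sections IV and V prove the two halves of Theorem 2, and Section VI compares it with the LO-CVB.

## II. Background

### A. Notation and Channel Models

An *edit* $e=(i,\beta)$ replaces bit $x_i$ of a word as shown below. The label $\beta$ has $b$ possible values, and the length changes by $\varsigma$. Put $b^*=b\,2^{-\varsigma}$.

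| Channel | $x_i$ becomes | $b$ | $\varsigma$ | $b^*$ |
|---|---|---|---|---|
| deletion | the empty word | 1 | $-1$ | 2 |
| insertion | $x_i\beta$, with $\beta\in\{0,1\}$ | 2 | $1$ | 1 |
| Gallager insertion | $\beta\in\{0,1\}^2$ | 4 | $1$ | 2 |

A *pattern* $S$ is a set of edits at distinct positions, and $x^S$ is the result of applying it to $x$. The channel $W$ edits each of its $N$ input bits independently with probability $\delta$, using a uniform label. A pattern of $k$ edits has probability
$$w_k=(\delta/b)^k(1-\delta)^{N-k}$$
and produces an output in the layer $\mathcal Y_k=\{0,1\}^{N+\varsigma k}$. Thus $W(y|x)=\omega(x,y)w_k$ for $y\in\mathcal Y_k$, where
$$\omega(x,y)=|\{S:x^S=y\}|$$
is the *embedding number*. For a uniform input, the output given $k$ is uniform on $\mathcal Y_k$.

A *reverse edit* of $y$ is a pair $(v,e)$ with $v^e=y$. A word of length $n$ has $b^*(n-\varsigma)$ reverse edits. This number is at most $4N$ for every channel output.

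Random codes may repeat a word. The success probability of maximum-likelihood decoding is $M^{-1}\sum_y\max_{x\in\mathcal C}W(y|x)$. Hence $M$ words with error at most $\varepsilon$, repetitions allowed, give $\mathbf M\ge(1-\varepsilon)M$ after the repetitions are removed. If $M\le2^N$, they give $\mathbf M\ge M$ after the repetitions are replaced by unused words.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable.

### B. The Minimax Converse Bound

For a function $\zeta\ge0$ on the outputs, let
$$g_\zeta(x)=\sum_y\min\{W(y|x),\zeta(y)\}.$$
If $\mathcal D_x$ is the decoding set of a codeword $x$, then $g_\zeta(x)\le\sum_{y\in\mathcal D_x}\zeta(y)+W(\mathcal D_x^c|x)$. Summing over the code gives
$$\mathbf M(W,\varepsilon)\le\overline{\mathbf M}(W,\varepsilon):=\inf_\zeta\frac{\sum_y\zeta(y)}{\min_xg_\zeta(x)-\varepsilon},\tag{1}$$
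where the infimum is over $\zeta$ with a positive denominator. This is the minimax converse of [2] in dual form [3], [4].

### C. The Layer-Oriented Converse Bound

Suppose a set $\mathcal L$ of outputs has the same probability $p>\varepsilon$ under every input. The LO-CVB [1, Proposition 3] is
$$\mathbf M(W,\varepsilon)\le\frac{\sum_{y\in\mathcal L}\max_xW(y|x)}{p-\varepsilon}.\tag{2}$$
It corresponds to $\zeta(y)=\mathbf 1_{\mathcal L}(y)\max_xW(y|x)$ in (1).

For $N=mn$, reference [1] applies (2) to the channel that also reveals the boundaries between the outputs of $n$ blocks of $m$ bits. Summing $\zeta$ over this side information preserves its total and cannot decrease $g_\zeta$. So $\overline{\mathbf M}$ is at most the LO-CVB for every $m$ and every choice of output lengths.

## III. The Minimax Bound for a Fixed Edit Probability

Rounding (1) to a code increases the error probability. We recover this loss by enlarging the decoding sets by one edit. The gain is controlled by a form of Talagrand's inequality [13]. We include a semigroup proof; see [14] for related arguments.

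**Proposition 1.** *Let $S$ have $N$ independent coordinates in a finite set, each value having probability at least $\alpha$. Fix a set $\mathcal A$. For $S\notin\mathcal A$, let $h(S)$ be the number of coordinates whose change alone can move $S$ into $\mathcal A$, and put $h=0$ on $\mathcal A$. Then*
$$\mathbb E\sqrt{h(S)}\ge\sqrt{\alpha/2}\,\Pr[\mathcal A]\,(1-\Pr[\mathcal A]).$$

*Proof.* Let $F=\mathbf 1_{\mathcal A}$, and let $E_i$ average over coordinate $i$. Put $P_t=\prod_i(tI+(1-t)E_i)$, and let $P_t^i$ omit factor $i$. Differentiating $\mathbb E[FP_tF]$ gives
$$\operatorname{Var}F=\int_0^1\sum_i\mathbb E[F(I-E_i)P_t^iF]\,dt.$$
If $S'$ is $S$ with coordinate $i$ resampled, the $i$-th term equals
$$\mathbb E\big[(P_t^iF(S')-P_t^iF(S))\,\mathbf 1\{S\notin\mathcal A,\ S'\in\mathcal A\}\big].$$
Let $\rho_i$ be the oscillation of $P_t^iF$ as coordinate $i$ of $S$ varies. By Cauchy–Schwarz, the integrand is at most $\mathbb E[\sqrt h\,(\sum_i\rho_i^2)^{1/2}]$.

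Under the product measure $P_t(S,\cdot)$, the conditional mean of $F$ given coordinate $i$ has variance at least $(1-t)\alpha\rho_i^2/2$. By orthogonality, these variances sum to at most $1/4$. Hence $\sum_i\rho_i^2\le1/(2\alpha(1-t))$, and integrating over $t$ finishes the proof. ∎

**Theorem 1.** *For each of the three channels and all $\delta,\varepsilon\in(0,1)$, there is $c=c(\delta,\varepsilon)>0$ such that, for all $N\ge2$,*
$$\frac{c}{\sqrt{N\ln N}}\,\overline{\mathbf M}(W,\varepsilon)\le\mathbf M(W,\varepsilon)\le\overline{\mathbf M}(W,\varepsilon).$$

*Proof.* It suffices to prove the lower bound for large $N$. Write $M_0=\overline{\mathbf M}\ge1$. Since $g_\zeta$ is concave in $\zeta$, the minimax theorem gives an input law $P$ with
$$\sum_xP(x)g_\zeta(x)-\frac1{M_0}\sum_y\zeta(y)\le\varepsilon\qquad\text{for all }0\le\zeta\le1.$$

For each $y$, choose a quantile $\zeta(y)$ of $W(y|X)$ under $P$ and numbers $T(x,y)\in[0,1]$ such that $T=1$ when $W>\zeta$, $T=0$ when $W<\zeta$, and $\sum_xP(x)T(x,y)=1/M_0$. Then $\min\{W,\zeta\}=T\zeta+(1-T)W$. Therefore
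$$\sum_{x,y}P(x)W(y|x)(1-T(x,y))\le\varepsilon.$$

A *tagged word* is $\tilde x=(x,u,u')$, where $x\sim P$ and $u,u'$ are independent and uniform on $[0,1]$. Put
$$\mathcal D_{\tilde x}=\{y:T(x,y)>u\},\qquad\varepsilon_{\tilde x}=W(\mathcal D_{\tilde x}^c|x).$$
Then $\mathbb E\varepsilon_{\tilde x}\le\varepsilon$, and a fixed $y$ lies in $\mathcal D_{\tilde x}$ with probability $1/M_0$. Let $\kappa=\varepsilon(1-\varepsilon)/4$.

*Case 1: $\mathbb E[\varepsilon_{\tilde x}(1-\varepsilon_{\tilde x})]<\kappa$.* Here
$$1-\varepsilon\le\mathbb E[1-\varepsilon_{\tilde x}]\le\Pr[\varepsilon_{\tilde x}\le\varepsilon/2]+2\kappa/\varepsilon,$$
so the event $\varepsilon_{\tilde x}\le\varepsilon/2$ has probability at least $(1-\varepsilon)/2$. Draw $M$ tagged words conditioned on this event, and decode to the unique one whose set contains $y$. The mean error is at most
$$\frac\varepsilon2+\frac{2(M-1)}{(1-\varepsilon)M_0},$$
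which is at most $\varepsilon$ when $M-1\le\kappa M_0$.

*Case 2: $\mathbb E[\varepsilon_{\tilde x}(1-\varepsilon_{\tilde x})]\ge\kappa$.* A *move* on $y$ is an edit, a reverse edit, or a reverse edit followed by an edit at the same position. There are at most $28N$ moves. Let $n_{\tilde x}(y)$ count those that take $y$ into $\mathcal D_{\tilde x}$, and put
$$\mathcal D'_{\tilde x}=\{y:n_{\tilde x}(y)>u'\sqrt N\}.$$
A fixed $y$ lies in $\mathcal D'_{\tilde x}$ with probability at most $28\sqrt N/M_0$.

Apply Proposition 1 to $\mathcal A=\{S:x^S\in\mathcal D_{\tilde x}\}$, with $\alpha=\min\{1-\delta,\delta/b\}$. Changing coordinate $i$ of $S$ changes $Y=x^S$ by a move at the position where the image of $x_i$ starts. Two indices $i<i'$ have the same starting position only if bits $i,\dots,i'-1$ are all deleted.

Let $J=\lceil2\ln N/\ln(1/\delta)\rceil$. Except with probability $N\delta^J\le1/N$, no $J$ consecutive bits are deleted. In that case $h\le Jn_{\tilde x}(Y)$, and so $\sqrt h\le\sqrt J\min\{n_{\tilde x}(Y),\sqrt N\}$. It follows that
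$$G:=\Pr[Y\in\mathcal D'_{\tilde x}\setminus\mathcal D_{\tilde x}]\ge\frac{\kappa\sqrt{\alpha/2}-N^{-1/2}}{\sqrt{NJ}}.$$

Draw $M$ tagged words independently. Decode to the unique one with $y\in\mathcal D_{\tilde x}$. If no word has this property, decode to the unique one with $y\in\mathcal D'_{\tilde x}$. With $\eta=(M-1)/M_0$, the mean success probability is at least
$$1-\varepsilon-\eta+G(1-29\sqrt N\,\eta).$$
This is at least $1-\varepsilon$ when $\eta\le\min\{G/2,\,1/(58\sqrt N)\}$. ∎

## IV. The Run-Oriented Converse Bound

### A. The Closed-Form Bounds

From now on $\varepsilon\in(0,1)$ is fixed, $N\to\infty$, and the mean number of edits $\lambda=N\delta$ satisfies
$$\ln^3N\le\lambda\le\sqrt N/\ln^2N.\tag{3}$$
All error terms are uniform in this range.

Let $\nu(\ell)=\ell\,2^{-\ell-1}$ for $\ell\ge1$. This is the law of the length of the run containing a given bit of a random sequence. Let $\mu\approx0.8931$ and $\sigma^2\approx0.4177$ be the mean and variance of $\ln\ell$ under $\nu$. Put
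$$z=\Phi^{-1}(1-\varepsilon),\qquad L=\ln(b^*/\delta)-\mu,$$
$$A=N\ln2-\lambda(L+1)-z\sqrt{\lambda(L^2+\sigma^2)}-\frac L6(z^2-1)+\ln(2\pi\sigma\lambda)+\frac{z^2+1}2.$$

**Theorem 2.** *For each of the three channels, for fixed $\varepsilon\in(0,1)$ and under (3),*
$$A-\gamma-o(1)\le\ln\mathbf M(W,\varepsilon)\le\ln\overline{\mathbf M}(W,\varepsilon)\le A+o(1).$$

For the deletion channel, the first two terms of $A$ are $N$ times the first-order capacity expansion of [8]. The deletion and Gallager channels have the same $A$, so their maximal code sizes agree within a factor $e^\gamma+o(1)$ in the range (3).

The proof uses the following quantities:
$$q=-\lambda L-z\sqrt{\lambda(L^2+\sigma^2)}-\frac L6(z^2-1),\qquad f=\frac{\phi(z)}{L\sqrt\lambda},$$
$$a_k=q+kL,\qquad t_k=\frac{a_k}{\sigma\sqrt\lambda},\qquad\pi_k=e^{-\lambda}\frac{\lambda^k}{k!},\qquad\mathcal K=\{k:|k-\lambda|\le\sqrt\lambda\ln\lambda\}.$$
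One nat of code size will correspond to a change of $f$ in error probability, so we need probabilities to within $o(f)$.

We record some direct consequences of (3).

- We have $L\asymp\ln N$ and $L=O(\lambda^{1/3})$, so $1/\lambda=o(f)$.
- By Chernoff's bound, a binomial or Poisson variable of mean $\lambda$ falls outside $\mathcal K$ with probability $o(f)$.
- The $t_k$ form a grid of mesh $L/(\sigma\sqrt\lambda)=o(1)$, and $|t_k|=o(\sqrt\lambda)$ on $\mathcal K$.

Bounded $t_k$ implies $k=\lambda+z\sqrt\lambda+o(\sqrt\lambda)$. Stirling's formula therefore gives
$$\sqrt\lambda\,\pi_k=O(1)\ \text{ for all }k,\qquad\sqrt\lambda\,\pi_k=\phi(z)+o(1)\ \text{ for bounded }t_k.\tag{4}$$
Finally, for $k\in\mathcal K$,
$$|\mathcal Y_k|\,w_k\,e^{k\mu}=2^Ne^{-kL-\lambda+o(1)}.\tag{5}$$

### B. Bounding the Embedding Numbers

Let $r=\lceil5\log_2N\rceil$. The *multiplicity* $\ell_x(e)$ of an edit $e$ is the number of edits $e'$ within distance $r$ of $e$ such that $x^{e'}=x^e$. It lies between $1$ and $2r+1$. It depends only on the label of $e$ and the part of $x$ within distance $r$.

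Position $i$ is *regular* if $[i-2r,i+2r]$ lies inside the word and contains no $r$ consecutive equal bits. An edit of a pattern is *good* if its position is regular and no other edit of the pattern is within distance $4r$. Otherwise it is *bad*. A pattern without bad edits is *clean*.

For deletions, the following product formula is essentially in [8].

**Proposition 2.** *Let $S$ be clean for $x$. The patterns $T$ with $x^T=x^S$ are exactly those obtained by replacing each $e\in S$ by one of the edits $e'$ counted in $\ell_x(e)$. Each such $e'$ has $\ell_x(e')=\ell_x(e)$, and*
$$\omega(x,x^S)=\prod_{e\in S}\ell_x(e).$$

*Proof.* Let $x^T=x^S$, so that $|T|=|S|$. Let $d(i)$ be the number of edits of $S$ at positions at most $i$, minus the same count for $T$.

Suppose $|d|=1$ on an interval edited by neither pattern. For any two neighbouring bits there, $S$ sends one to the same output position as $T$ sends the other. Hence $x$ is constant on the interval.

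A positive excursion of $d$ starts at an edit of $S$, say at $i$. Since $x$ is not constant on $[i+1,i+r]$, the pattern $T$ has an edit there, and the first one returns $d$ to zero. Likewise, a negative excursion ends at an edit of $S$, say at $i$, and starts at the last edit of $T$ in $[i-r,i-1]$. Outside the excursions, $S$ and $T$ edit the same positions.

So $T$ has one edit in each of the disjoint windows $[i-r,i+r]$ around the edits of $S$, and no others. The outputs agree if and only if they agree window by window. This proves the description and the product formula.

The same argument applies to the single edit $e'$, because $x$ is not constant on the $r$ positions on either side of it. Thus $\ell_x(e')=\omega(x,x^{e'})=\omega(x,x^e)=\ell_x(e)$. ∎

For a pattern with $c$ bad edits, define the *scores*
$$s_\pm(x,S)=\sum_{e\in S\text{ good}}\ln\ell_x(e)\ \pm\ 4c\ln N.$$
The next bound removes the embedding numbers from (1). It does not use (3).

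**Proposition 3.** *For $N\ge5$, every $\delta\in(0,1)$, every $\zeta$ and every input $x$,*
$$g_\zeta(x)\ge\Big(1-\frac{16}{N^2}\Big)\,\mathbb E\min\Big\{1,\frac{\zeta(x^S)\,e^{-s_+(x,S)}}{w_{|S|}}\Big\},$$
*where $S$ is the random pattern of the channel.*

*Proof.* Fix $y$. Split each pattern $S$ with $x^S=y$ into its good part $S_g$, which is clean, and its bad part $S_b$.

If $|S_b|=c$, there are at most $(4N)^c$ choices for $S_b$. The word $y'=x^{S_g}$ arises from $y$ by $c$ reverse edits, so it has at most $(4N)^c$ possible values. For each $y'$ there are at most $\omega(x,y')$ choices for $S_g$, and each has product of multiplicities $\omega(x,y')$. Therefore
$$\sum_{S:\,x^S=y}e^{-s_+(x,S)}\le\sum_{c\ge0}(4N)^{2c}N^{-4c}=\Big(1-\frac{16}{N^2}\Big)^{-1}.$$
Consequently
$$\Big(1-\frac{16}{N^2}\Big)\sum_{S:\,x^S=y}\min\{w_{|S|},\zeta(y)e^{-s_+(x,S)}\}\le\min\{W(y|x),\zeta(y)\}.$$
Sum over $y$. ∎

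### C. The Multiplicities of Typical Words

For a word $v$, let $\nu_v$ be the law of the multiplicity of a uniform edit. Let $\nu_v^*$ be the law of $\ell_{v'}(e)$ for a uniform reverse edit $(v',e)$ of $v$. Let $\mu_v$ and $\mu_v^*$ be the corresponding means of $\ln\ell$.

A law on $\{1,\dots,2r+1\}$ is *admissible* if its total variation distance from $\nu$ is at most
$$\Delta=C_0r\sqrt{\lambda\ln N/N},$$
where $C_0$ is a sufficiently large constant. By (3), $\sqrt\lambda\,\Delta=O(\ln^{-1/2}N)$ and $r\Delta=o(1)$.

An input $x$ is *typical* if $\nu_x$ is admissible and $x$ has at most $9r\lambda$ irregular positions. A word $v$ is *balanced* if $\nu_v^*$ is admissible and both $\mu_v$ and $\mu_v^*$ are within $\lambda^{-1}\ln^{-1/4}N$ of $\mu$.

**Proposition 4.** *Under (3), for large $N$:*

*(a) At most $2^{N+1}N^{-2\lambda}$ inputs are not typical.*

*(b) A uniform word $v$ of a given length between $N/2$ and $2N$ is balanced with probability $1-O(1/N)$. Moreover, $\mathbb Ee^{k\mu_v}\le e^{k\mu+o(1)}$ for $k\in\mathcal K$.*

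*(c) If $|S|=k\in\mathcal K$, then $k|\mu_{x^S}-\mu_x|=o(1)$ uniformly in $x$ and $S$.*

*Proof.* Take a uniform word and a uniform label at a position $i$ away from the ends. An edit with the same result exists at $i+j$, or at $i-j$, exactly under the following conditions.

| Channel | at $i+j$ | at $i-j$ |
|---|---|---|
| deletion | $v_i=\dots=v_{i+j}$ | $v_{i-j}=\dots=v_i$ |
| insertion | $\beta=v_{i+1}=\dots=v_{i+j}$ | $v_{i-j+1}=\dots=v_i=\beta$ |
| Gallager | $\beta_1=v_i$ and $\beta_2=v_{i+1}=\dots=v_{i+j-1}$ | $\beta_2=v_i$ and $\beta_1=v_{i-1}=\dots=v_{i-j+1}$ |

Each entry consists of $j$ equalities between fair bits, and all the equalities in a row are independent. So the multiplicity is $1+\min\{G_1,r\}+\min\{G_2,r\}$, where $G_1,G_2$ are independent and $\Pr[G_1\ge j]=\Pr[G_2\ge j]=2^{-j}$. Without the truncation at $r$, this has law $\nu$.

A uniform reverse edit of a uniform word is a uniform pair of a word and an edit. Hence both $\mathbb E\nu_v$ and $\mathbb E\nu_v^*$ are within $O(r/N)$ of $\nu$.

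One edit changes $\nu_v$ by $O(r/N)$ in total variation, and one bit flip changes $\nu_v$ and $\nu_v^*$ by $O(r/N)$. The means change by $O(r\ln r/N)$. This proves (c), since $\lambda^2r\ln r/N=o(1)$.

McDiarmid's inequality [17] states that $\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2nc^2/8}$ if each of $n$ independent variables changes $F$ by at most $c$. Apply it to the mass of each of the $2^{2r+1}=N^{O(1)}$ subsets of $\{1,\dots,2r+1\}$. It shows that $\nu_v$, and likewise $\nu_v^*$, fails to be admissible with probability at most
$$N^{O(1)}e^{-\Omega(N\Delta^2/r^2)}\le N^{-2\lambda}.$$
Applied to the means, it bounds the remaining failure probability in (b) by $\exp(-\Omega(\ln^{3/2}N/\ln^2r))$. It also gives $\ln\mathbb Ee^{k\mu_v}\le k\mu+O(k^2r^2\ln^2r/N)$. This proves (b).

A uniform input contains $\lceil\lambda\rceil$ disjoint constant blocks of length $r$ with probability at most $(N2^{1-r})^\lambda\le N^{-2\lambda}$. Otherwise, take a maximal disjoint family of such blocks. Every irregular position is within $2r$ of one of them or of an end of the word. There are at most $5r\lambda+4r$ such positions, which proves (a). ∎

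### D. The Distribution of the Score

Fix an admissible law. Let $X_1,X_2,\dots$ be independent copies of $\ln\ell$ minus its mean, with characteristic function $\chi$. Put $U_k=X_1+\dots+X_k$. Uniformly over admissible laws,
$$\mathbb Ee^{|X_1|}=O(1),\qquad\operatorname{Var}X_1=\sigma^2+O(\Delta\ln^2r)=\sigma^2+o(\lambda^{-1/2}).\tag{6}$$
The values $\ell=1,2,3$ have masses bounded away from zero, and $\ln3/\ln2$ is irrational. So for each fixed $H$ there is $c_H>0$ with
$$|\chi(\theta)|\le1-c_H\theta^2\qquad(|\theta|\le H).\tag{7}$$

We need a uniform version of Stone's local limit theorem [15].

**Proposition 5.** *Uniformly over admissible laws, $k\in\mathcal K$, real $u$ and bounded $d\ge0$,*
$$\sigma\sqrt\lambda\,\Pr[u\le U_k\le u+d]=d\,\phi\Big(\frac u{\sigma\sqrt\lambda}\Big)+o(1),\tag{8}$$
$$\Pr[|U_k-u|\le1]=O\big(\lambda^{-1/2}e^{-|u|/\sqrt\lambda}\big).\tag{9}$$

*Proof.* Let $F$ be continuous and integrable, with compactly supported Fourier transform. By (6), $\chi(\theta/(\sigma\sqrt\lambda))^k\to e^{-\theta^2/2}$. By (7), it has a Gaussian majorant on the rescaled support. Fourier inversion and dominated convergence give, uniformly in $u$,
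$$\sigma\sqrt\lambda\,\mathbb EF(U_k-u)=\phi\Big(\frac u{\sigma\sqrt\lambda}\Big)\int F+o(1).$$
The indicator of a bounded interval lies between two such functions with arbitrarily close integrals [19]. This proves (8) for fixed $d$, and monotonicity gives uniformity in $d$.

For (9), split $U_k$ into two independent halves. By the same inversion, each half lies in a given interval of length 2 with probability $O(\lambda^{-1/2})$. If $|U_k-u|\le1$, one half $U'$ has $|U'|\ge(|u|-1)/2$. This has probability $O(e^{-|u|/\sqrt\lambda})$, because $\mathbb Ee^{\pm2U'/\sqrt\lambda}=O(1)$ by (6). Condition on that half. ∎

Both bounds of Theorem 2 rest on the following estimate.

**Proposition 6.** *Let $\psi$ be a fixed differentiable function with $|\psi'(t)|\le|t|$. Let $\xi$ have a fixed law with finite mean and be independent of the channel pattern $S$. Put $K=|S|$. Then, for either sign and uniformly over typical $x$,*
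$$\Pr\big[K\in\mathcal K,\ s_\pm(x,S)-K\mu_x\le a_K+\psi(t_K)+\xi\big]=\varepsilon+f\,\big(\mathbb E\psi(Z)+\mathbb E\xi\big)+o(f).$$

*Proof.* Define $U_k$ from the law $\nu_x$, and let $K'$ be an independent Poisson variable of mean $\lambda$. We treat $U_{K'}$ first and then couple it with the score.

*Step 1: $\Pr[U_{K'}\le a_{K'}]=\varepsilon+o(f)$.* The event is $\Sigma\le q$, where $\Sigma=U_{K'}-K'L$. This variable has characteristic function $\exp(\lambda(e^{-i\theta L}\chi(\theta)-1))$ and cumulants $\kappa_j=\lambda\mathbb E(X_1-L)^j$. By (6),
$$\kappa_1=-\lambda L,\qquad\sqrt{\kappa_2}=\sqrt{\lambda(L^2+\sigma^2)}+o(1),\qquad\kappa_3/\kappa_2=-L+o(1).\tag{10}$$

Put $\varrho=\kappa_3/(6\kappa_2^{3/2})=O(\lambda^{-1/2})$. Define the Edgeworth approximation by
$$F(\kappa_1+u\sqrt{\kappa_2})=\Phi(u)-\varrho(u^2-1)\phi(u).$$
Let $D(\theta)$ be the difference between the Fourier–Stieltjes transforms of the law of $\Sigma$ and of $F$. Esseen's smoothing inequality [16, Section XVI.3] states that
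$$\sup_a|\Pr[\Sigma\le a]-F(a)|\le\frac1\pi\int_{-H}^H\Big|\frac{D(\theta)}\theta\Big|\,d\theta+\frac{24\sup|F'|}{\pi H}.$$
The last term is $O(f/H)$.

For $|\theta|\le c/L$, with $c$ a small constant, expand the exponent to third order. The remainder is $O(\lambda L^4\theta^4)$. With $u=\theta\sqrt{\kappa_2}$, this gives
$$|D(\theta)|=O\big(\lambda^{-1}(u^4+u^6)e^{-u^2/4}\big),$$
so this range contributes $O(1/\lambda)$. For $c/L\le|\theta|\le H$, inequality (7) gives $|D(\theta)|\le e^{-\Omega(\lambda/L^2)}\le e^{-\Omega(\lambda^{1/3})}$. Since $H$ is arbitrary, the total error is $o(f)$.

By (10), the point $q$ corresponds to $u=-z+\varrho(z^2-1)+o(f)$. Hence $F(q)=\varepsilon+O(1/\lambda)+o(f)$, as required.

*Step 2: moving the threshold.* Fix $d\in\mathbb R$. For $k\in\mathcal K$, move the threshold from $a_k$ to $a_k+\psi(t_k)+d$. For bounded $t_k$, equations (4) and (8) show that the $k$-th term of the probability changes by
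$$\frac{\phi(z)}{\sigma\lambda}\big((\psi(t_k)+d)\phi(t_k)+o(1)\big).$$
On all of $\mathcal K$ we have $|\psi(t_k)|\le|\psi(0)|+t_k^2/2\le|\psi(0)|+|a_k|/2$. So (9) bounds the change by $O_d(\lambda^{-1}(1+t_k^2)e^{-\sigma|t_k|/2})$. The factor $\phi(z)/(\sigma\lambda)$ equals $f$ times the mesh of the grid. Summing over $k$ gives a Riemann sum with value $f(\mathbb E\psi(Z)+d)+o(f)$.

The numbers $a_k+\psi(t_k)$ have increments $(1+o(1))L$ on $\mathcal K$. Thus (4) and (9) also give
$$\sup_d\Pr\big[K'\in\mathcal K,\ |U_{K'}-a_{K'}-\psi(t_{K'})-d|\le1\big]=O(f).\tag{11}$$
The total change is therefore $O(f(1+|d|))$ uniformly in $d$, and we may average over $d=\xi$ by dominated convergence. With $V=U_{K'}-a_{K'}-\psi(t_{K'})-\xi$, we obtain
$$\Pr[K'\in\mathcal K,\ V\le0]=\varepsilon+f(\mathbb E\psi(Z)+\mathbb E\xi)+o(f).\tag{12}$$

*Step 3: coupling with the channel.* Change the mean of $K'$ to $\lambda'=-N\ln(1-\delta)$. Its law moves by at most $|\sqrt{\lambda'}-\sqrt\lambda|=o(f)$ in total variation, so (11) and (12) still hold. Sample $K'$ independent uniform edits and keep the first one at each position. The kept edits have exactly the law of $S$. The multiplicities of all sampled edits define $U_{K'}$.

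A *defect* is a sampled edit at an irregular position, or a pair of sampled edits within distance $4r$. Since $x$ is typical, the expected number of defects is
$$\eta=O(r\lambda^2/N)=O(\ln^{-3}N).$$
Without defects, $K=K'$ and $s_\pm-K\mu_x=U_{K'}$.

The probability of $j$ disjoint defects is at most $\eta^j/j!$, which is $o(f)$ for $j=\lceil\ln N\rceil$. Outside this event, a maximal disjoint family of defects contains at most $2\ln N$ edits. The other edits are regular and more than $4r$ apart, so at most two of them are within $4r$ of a given edit of the family. Hence at most $6\ln N$ edits take part in defects.

Each of them changes the score and the threshold by $O(\ln N)$, provided $K,K'\in\mathcal K$. Up to probability $o(f)$, the event in the proposition therefore differs from the event in (12) only if there is a defect, $K'\in\mathcal K$, and $|V|=O(\ln^2N)$.

We bound this probability by the expected number of defects on that event. By the Mecke formula [18, Theorem 4.4], this expectation is computed by adding each possible defect to an independent copy of the Poisson sample and weighting it by its intensity. The intensities sum to $\eta$, and adding one or two edits changes $V$ by $O(\ln N)$. By (11), the result is $O(\eta f\ln^2N)=o(f)$. ∎

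### E. Proof of the Converse Bound

Let $\psi(t)=(1-t^2)/2$. Define the *run-oriented* weight
$$\zeta_0(y)=w_k\exp\big(k\mu_y+a_k+\psi(t_k)\big)\qquad(y\in\mathcal Y_k,\ k\in\mathcal K),$$
and put $\zeta_0=0$ on the other layers. The factor $e^{k\mu_y}$ cancels the advantage that a codeword could gain from long runs. Set
$$\zeta(y)=\zeta_0(y)+\sum_{x\text{ not typical}}W(y|x).$$

By Proposition 4(b) and (5),
$$\sum_y\zeta_0(y)\le2^Ne^{q-\lambda+1/2+o(1)}\sum_{k\in\mathcal K}e^{-t_k^2/2}=2^Ne^{q-\lambda+1/2+o(1)}\,\frac{\sigma\sqrt{2\pi\lambda}}L=fe^{A+o(1)}.$$
The other part of $\zeta$ has total at most $2^{N+1}N^{-2\lambda}$. This is $o(fe^A)$, because $L+1\le\ln N$ for large $N$.

If $x$ is not typical, then $g_\zeta(x)=1$. If $x$ is typical, let $\xi$ be exponential with mean 1, so that $\min\{1,e^u\}=\Pr[u+\xi\ge0]$. For each fixed $\eta>0$ and large $N$, Propositions 3, 4(c) and 6 give
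$$
\begin{aligned}
g_\zeta(x)&\ge\Big(1-\frac{16}{N^2}\Big)\Pr\big[K\in\mathcal K,\ s_+(x,S)-K\mu_x\le a_K+\psi(t_K)+\xi-\eta\big]\\
&=\varepsilon+(1-\eta)f+o(f).
\end{aligned}
$$
Since $\eta$ is arbitrary, (1) yields $\ln\overline{\mathbf M}\le A+o(1)$. ∎

## V. The Achievability Bound

### A. Counting the Competing Inputs

The decoder will maximize
$$s(x,y)=\max\{s_-(x,S):x^S=y\},$$
where an empty maximum is $-\infty$.

**Proposition 7.** *Let $N\ge2$, and let $y\in\mathcal Y_k$ have $R\ge k$ reverse edits. Let $\Sigma_j^*$ be the sum of $j$ independent copies of $\ln\ell$ under $\nu_y^*$. For every real $t$,*
$$|\{x:s(x,y)\ge t\}|\le\frac{R^k}{k!}\Big(\mathbb E\big[e^{-\Sigma_k^*}\mathbf 1\{\Sigma_k^*\ge t\}\big]+\frac{8e^{-t}}{N^3}\Big).$$

*Proof.* Consider the words $v$ that are mapped to $y$ by some clean pattern of $j$ edits. Each of the $\omega(v,y)$ patterns $T$ with $v^T=y$ gives a set of $j$ reverse edits of $y$. These are the pairs $(v^{T\setminus\{e\}},e)$ for $e\in T$, with the position of $e$ shifted by the earlier edits.

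By Proposition 2, the edits of $T$ are more than $2r$ apart, and the multiplicities of these reverse edits have product $\omega(v,y)$. The set determines $(v,T)$: it gives the edited positions, labels and original bits, and the other bits are read from $y$. Give each set the inverse of its product as weight. Then the number of such $v$ with $\ln\omega(v,y)\ge t$ is at most
$$\frac{R^j}{j!}\,\mathbb E\big[e^{-\Sigma_j^*}\mathbf 1\{\Sigma_j^*\ge t\}\big].$$
Taking $j=k$ covers the clean patterns.

Now suppose $x^S=y$, $s_-(x,S)\ge t$, and the bad part $S_b$ has $c\ge1$ edits. The good edits form a clean pattern on $v=x^{S_b}$, with unchanged multiplicities. So $\ln\omega(v,y)\ge t+4c\ln N$. Each $v$ arises from at most $(4N)^c$ inputs. Since $R^{k-c}/(k-c)!\le R^k/k!$, these inputs number at most
$$\frac{R^k}{k!}\,e^{-t}\sum_{c\ge1}(4/N^3)^c\le\frac{R^k}{k!}\cdot\frac{8e^{-t}}{N^3}.\qquad∎$$

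### B. Proof of the Achievability Bound

Fix $\eta>0$, and put $a=\frac12-\gamma-\eta$. Draw $M=\lfloor e^{A-\gamma-\eta}\rfloor$ codewords independently and uniformly. Let $X$ be sent and $Y=X^S$ be received. Write
$$p_y(t)=2^{-N}|\{x:s(x,y)\ge t\}|,\qquad p=p_Y(s(X,Y)).$$
Count ties as errors, and let $\mathcal E$ be an independent exponential variable of mean 1. Since $(1-p)^M\ge e^{-Mp}-1/M$, the mean error probability is at most
$$\mathbb E[1-(1-p)^M]\le\Pr[\mathcal E\le Mp]+1/M.\tag{13}$$

Let $y\in\mathcal Y_k$ be balanced, with $k\in\mathcal K$. Take $t=k\mu+a_k+d$, where $|d|\le\lambda^{1/3}$. By (8), (9) and $k|\mu_y^*-\mu|=o(1)$,
$$\mathbb E\big[e^{t-\Sigma_k^*}\mathbf 1\{\Sigma_k^*\ge t\}\big]=\int_0^\infty e^{-u}\Pr[t\le\Sigma_k^*\le t+u]\,du=\frac{\phi(t_k)+o(1)}{\sigma\sqrt\lambda}.$$
Also $R^k=(1+o(1))(b^*N)^k$ and $(b^*N)^ke^{-k\mu}/k!=e^{\lambda+kL}\pi_k$. Proposition 7 and (4) now give, uniformly,
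$$Mp_y(t)\le e^{a-d}\,\frac{\sqrt\lambda\,\pi_k}{\phi(z)}\big(e^{-t_k^2/2}+o(1)\big)=e^{a-d}\big(e^{-t_k^2/2}+o(1)\big).\tag{14}$$

Fix $\eta'>0$, and put
$$\psi(t)=a+\ln(e^{-t^2/2}+\eta'),\qquad\xi=-\ln\mathcal E,\qquad d=\psi(t_K)+\xi.$$
Then $\psi$ is bounded, $|\psi'(t)|\le|t|$, and $\mathbb E\xi=\gamma$. Except with probability $o(f)$, we have $K\in\mathcal K$ and $|d|\le\lambda^{1/3}$, the word $X$ is typical, and both $X$ and $Y$ are balanced.

On that event, (14) gives $Mp_Y(K\mu+a_K+d)<\mathcal E$ for large $N$. Since $p_Y$ is nonincreasing, $\mathcal E\le Mp$ then implies
$$s_-(X,S)\le s(X,Y)\le K\mu_X+a_K+\psi(t_K)+\xi+o(1).$$
By (13) and Proposition 6, the mean error is at most
$$\varepsilon+f\,\big(\mathbb E\psi(Z)+\gamma+o(1)\big).$$
As $\eta'\to0$, we have $\mathbb E\psi(Z)+\gamma\to-\eta$. So for small $\eta'$ and large $N$, some code has error below $\varepsilon$. Since $M\le2^N$ and $\eta$ is arbitrary, this completes the proof of Theorem 2. ∎

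## VI. Comparison with the Layer-Oriented Bound

Section IV-F of [1] proposes to tighten the LO-CVB by bounding maximal embedding numbers for longer blocks. In the range (3), even their exact values leave a large gap.

**Proposition 8.** *Under (3), for every factorization $N=mn$ and every choice of block output lengths with $p>\varepsilon$, the logarithm of the LO-CVB is at least $A+\lambda(\ln\ln N-O(1))$.*

*Proof.* The bound (2) is at least its numerator. The set $\mathcal L$ is a union of classes indexed by the edit counts $(k_1,\dots,k_n)$ of the blocks. A class with total $k$ has $|\mathcal Y_k|$ outputs, and each has at least one preimage. If $k\in\mathcal K$, then by (5) the class contributes at least $|\mathcal Y_k|w_k=e^{A-O(\lambda)}$.

Suppose $m\le\delta^{-1/2}$. A class with $k\in\mathcal K$ has probability at most $(m\delta)^k\le\delta^{\lambda/4}$. Since $p>\varepsilon$, the set $\mathcal L$ contains at least $(\varepsilon/2)\delta^{-\lambda/4}$ such classes. This gives the claim.

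Suppose $m>\delta^{-1/2}$. Then $m\ge N^{1/4}$ and $m\delta\le\sqrt m$. By Chernoff's bound, $\mathcal L$ contains a class with $k\in\mathcal K$ and all $k_j\le m^{3/4}$. Cut a block output into pieces of length $h=\lfloor\frac15\log_2m\rfloor$. For a uniform output, the pieces are constant independently, each with probability at least $m^{-1/5}$. So at least half of the outputs have $k_j$ constant pieces.

Changing the lengths of these pieces by $-\varsigma$ gives an input with embedding number at least $(h-1)^{k_j}$. The class therefore contributes at least $|\mathcal Y_k|w_k((h-1)/2)^k$. Since $h\asymp\ln N$, the claim follows. ∎

## VII. Conclusions

For the deletion channel and both insertion channels, the minimax converse is tight within $(\frac12+o(1))\ln N$ nats at every fixed edit probability and error probability. When the expected number of edits lies between $\ln^3N$ and $\sqrt N/\ln^2N$, an explicit formula gives the logarithm of the maximal code size within one bit for large $N$. In the same range the excess of the layer-oriented bound grows faster than the expected number of edits. We leave open the remaining interval of length $\gamma$, and the efficient evaluation of the minimax converse at a fixed edit probability.

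## References

[1] R. Morozov and T. M. Duman, "Simple finite-length achievability and converse bounds for deletion and insertion channels," arXiv:2504.20961.

[2] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[3] W. Matthews, "A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes," *IEEE Trans. Inf. Theory*, 2012.

[4] N. Elkayam and M. Feder, "On the calculation of the minimax-converse of the channel coding problem," *Proc. ISIT*, 2017. See also arXiv:2608.06577.

[5] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," arXiv:1508.04095.

[6] P. Moulin, "The log-volume of optimal codes for memoryless channels, asymptotically within a few nats," arXiv:1311.0181.

[7] A. Kalai, M. Mitzenmacher and M. Sudan, "Tight asymptotic bounds for the deletion channel with small deletion probabilities," *Proc. ISIT*, 2010.

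[8] Y. Kanoria and A. Montanari, "On the deletion channel with small deletion probability," arXiv:0912.5176, and "Optimal coding for the deletion channel with small deletion probability," arXiv:1104.5546.

[9] D. Fertonani and T. M. Duman, "Novel bounds on the capacity of the binary deletion channel," arXiv:0810.0785.

[10] M. Pinto and J. Ribeiro, "Improved capacity upper bounds for the deletion channel using a parallelized Blahut–Arimoto algorithm," arXiv:2604.05867.

[11] D. Papailiopoulos, "Binary deletion channel capacity to within one hundredth of a bit," arXiv:2609.19412.

[12] R. Ahlswede and G. Dueck, "Every bad code has a good subcode: a local converse to the coding theorem," *Z. Wahrsch. Verw. Gebiete*, 1976.

[13] M. Talagrand, "Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem," *Geom. Funct. Anal.*, 1993.

[14] R. Eldan, G. Kindler, N. Lifshitz and D. Minzer, "Isoperimetric inequalities made simpler," preprint, 2022.

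[15] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, 1965.

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[17] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[18] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[19] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, 1985.
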